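\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\dd}{\mathrm d}

\title{Motion Coding Based Distributed Control of Nonlinear Vehicle Platoons:\\
A Safety Threshold under Sensor Noise, Input Delay and Saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long $N$ uncertain third-order nonlinear vehicles can keep all their distance errors within a margin $\delta\le1$ under the constant spacing policy, without wireless communication. The inputs are saturated and delayed by $d$, and the range and range-rate sensors carry white noise of level $\sigma$. The leader has bounded input and velocity, the platoon starts from uniform cruising, and each follower knows its index, the time and its own motion exactly. We find a threshold of order $\delta_N=\sigma+\min\{N^2\theta^3,\theta\}$, where $\theta=d+\sigma^{2/5}$. Below a small multiple of $\delta_N$, every control law loses the margin in bounded mean time for some motion of the leader. Above a large multiple, and with an input limit exceeding a constant independent of $N$, we determine the logarithm of the best worst-case mean safe time up to constant factors. For all $N\ge1/\delta$, including $N=\infty$, it has order $\delta^4/\sigma^2$. Thus infinitely many vehicles with independently noisy sensors can be kept safe simultaneously for an exponentially long time. The law that achieves this relays an error-correcting code through small movements of the vehicles. We also prove that identical control laws admit no such length-independent guarantee.

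\medskip\noindent\emph{Keywords:} Platoon control; String stability; Sensor noise; Input saturation; Input delay; Tree codes
\end{abstract}

\section{Introduction}

A vehicle platoon saves road space and fuel only if its gaps are short, and the constant spacing policy keeps them short at every speed. It is attractive to realize this policy with on-board sensors alone, since safety then does not depend on a wireless network. The difficulty is string stability: the guarantee should not deteriorate as vehicles are added.

For linear controllers, the obstructions are well understood \citep{SPH,MB}. Some of them can be relaxed by giving the vehicles different controllers \citep{Pates}, and measurement noise creates further ones \citep{TS}. Less is known about limits that hold for nonlinear controllers. \citet{ZMG} studied disturbance propagation by information-theoretic methods. \citet{FS} proved an impossibility theorem for identical discrete-time controllers that use only relative measurements.

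On the constructive side, \citet{VBDK} confined the distance errors of nonlinear vehicles by prescribed performance control. \citet{WHL} treated input delays by changing the spacing policy. \citet{TBB} obtained collision avoidance under input constraints, uniformly in the platoon length, with a velocity-dependent spacing and exact measurements. Our starting point is the work of \citet{LLG} on uncertain third-order vehicles under constant spacing. Using an event-triggered extended state observer and dynamic surface control, they gave conditions under which on-board sensors keep every distance error within any prescribed margin. Their gains are defined recursively along the string and their measurements are exact. They left the combination of input delay and input saturation open.

Their notion of string stability is the one relevant to collisions, because it constrains all gaps at once. This makes it hard to meet with noisy sensors. If each vehicle has a fixed positive chance of being misled by its own sensor, then some vehicle in a long platoon will be misled. A uniform bound on the moments of each error does not exclude this. It is therefore unclear whether any length-independent safety guarantee survives sensor noise.

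In this paper, we answer this question for the vehicle model of \citet{LLG}, with input saturation, input delay and white noise on the measurements of the preceding vehicle. We assume that the leader has bounded input and velocity and that the platoon starts from uniform cruising. Each follower knows its index, a common clock and its own motion exactly. For a sufficient input limit, and margins above a constant multiple of an explicit threshold, we design a law that keeps all gaps safe for an exponentially long time, even if the platoon is infinite (Theorem~1). No law, linear or nonlinear, improves the threshold or the exponent by more than a constant factor (Theorem~2). If all followers use the same law, the worst-case probability of surviving one short maneuver tends to zero with the platoon length (Theorem~3). To our knowledge, neither a length-independent guarantee of this kind under sensor noise nor a matching limit for all controllers was previously available.

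The threshold arises because a saturated vehicle needs a time of order $\sigma^{2/5}$ before a change of its input becomes visible through the noise. We show that this unavoidable lag is also enough time to correct errors. Each vehicle superimposes small coded pulses on its motion. Vehicles far down the string learn the leader's maneuver well before they must execute it, so their failure probabilities are summable.

Several ideas come from earlier work. Signaling through control actions goes back to \citet{Wit}; see also \citet{GS}. Codes whose reliability grows with delay were connected to stabilization by \citet{SM}. Our relay is a streaming version, for a line, of the protocol of \citet{RS}, and it uses the tree codes of \citet{Sch}. The speed of such relays is now studied as information velocity \citep{DKPK}. The rear of our platoon replays a delayed trajectory, as in \citet{BJ}. The converse combines the finite propagation argument of \citet{FS} with a coupling in the spirit of \citet{BM}.

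Section 2 formulates the problem, and Section 3 constructs the control law. Section 4 states the results, and Section 5 concludes. The proofs are in the appendices.

\section{Problem formulation}

The platoon consists of a leader and $N$ followers, where $1\le N\le\infty$. The leader obeys
\begin{equation}\label{leader}
\dot p_0=v_0,\qquad \dot v_0=a_0,\qquad \tau_0\dot a_0=-a_0+u_0 .
\end{equation}
Follower $i$ obeys $\dot p_i=v_i$, $\dot v_i=a_i$ and
\begin{equation}\label{model}
\dot a_i=-\frac{a_i}{\tau_i}-\frac{c_iv_i|v_i|}{m_i\tau_i}-\frac{g\mu_i}{\tau_i}-\frac{2c_i|v_i|a_i}{m_i}+b_i\sat\bigl(u_i(t-d)\bigr)+w_i(t).
\end{equation}
Here $m_i,c_i,\mu_i,\tau_i$ are the unknown mass, drag coefficient, rolling coefficient and engine lag, $g$ is gravity, $b_i=1/(m_i\tau_i)$, and $w_i$ is a disturbance. The function $\sat$ clips to $[-\overline u,\overline u]$, and $d\ge0$ is the input delay. For forward motion, this is the model of \citet{LLG} with saturation and delay added. With $F_i=a_i+c_iv_i|v_i|/m_i+g\mu_i$, it becomes
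\begin{equation}\label{force}
\dot v_i=F_i-c_iv_i|v_i|/m_i-g\mu_i,\qquad \dot F_i=-F_i/\tau_i+b_i\sat(u_i(t-d))+w_i ,
\end{equation}
so solutions exist for all time.

Initially $v_i(0)=v^*$ and $a_i(0)=0$ for all $i\ge0$, and $u_i(t)=0$ for $t<0$. Put $x_i(t)=p_i(t)-p_i(0)-v^*t$ for $t\ge0$, and $x_i(t)=0$ for $t<0$. With desired distance $r_i$, the distance error is
\[
e_i=p_{i-1}-p_i-r_i=e_i(0)+x_{i-1}-x_i .
\]

Follower $i$ measures $v_i$ and $a_i$ exactly, so it knows $x_i$. It measures $e_i$ and $\dot e_i$ in white noise. After adding its own motion to these measurements, it has the equivalent observation
\begin{equation}\label{obs}
\dd Y_i=\begin{pmatrix}x_{i-1}+e_i(0)\\ \dot x_{i-1}\end{pmatrix}\dd t+\sigma\,\dd W_i,\qquad Y_i(0)=0.
\end{equation}
Here $\sigma>0$, and the $W_i$ are independent standard Brownian motions in $\mathbb R^2$. Superscripts $p$ and $v$ denote the two components.

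A \emph{scenario} is a deterministic choice of $u_0$, the disturbances and the vehicle parameters that satisfies Assumptions A1--A3 of Section 4. A \emph{control law} computes $u_i(t)$ from the past of $Y_i,v_i,a_i$. It may depend on $i,t,N,\delta,\sigma,d$ and on the known bounds. We require only that it be well posed: in each scenario, $u_i$ on $[0,t]$ is a measurable function of $Y_i$ on $[0,t]$.

For a margin $\delta\in(0,1]$, define the exit time and the \emph{optimal safe time} by
\begin{equation}
t_\delta=\inf\Bigl\{t\ge0:\sup_i|e_i(t)|>\delta\Bigr\},\qquad
\mathcal T_N=\sup_{\text{laws}}\ \inf_{\text{scenarios}}\EE\,t_\delta ,
\end{equation}
where $\mathcal T_N$ is evaluated with $e_i(0)=0$. The control objective is to make $t_\delta$ large, uniformly in $N$.

\begin{remark}
If $\delta<r_i$ for all $i$, no collision occurs before $t_\delta$. The string stability of \citet{LLG} asks that $t_\delta=\infty$ for small initial errors. Theorem~2 shows that this is impossible when $\sigma>0$ and $\overline u<\infty$, so the size of $t_\delta$ is what remains to be determined. The restriction $\delta\le1$ amounts to a choice of the unit of length.
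\end{remark}

\section{Distributed control law based on motion coding}

The law has four parameters: an integer $J\ge1$ and numbers $\ell_*,\varepsilon,\kappa\in(0,1]$. They are fixed in Appendix~C. Define
\begin{equation}\label{h}
h_i=\max\{(\delta/i^2)^{1/3},\delta\},\qquad h_\infty=\delta .
\end{equation}
For $k\ge0$, let $T_k$ be the largest integer power of two not exceeding $\kappa h_{2^k}$. The sequence $T_k$ is nonincreasing.

The followers are divided into \emph{stages}. Stage $k$ has the \emph{head} $2^k$ and the \emph{members} $2^k<i\le2^{k+1}$, as far as these vehicles exist. Its \emph{slots} are the intervals $[(m-1)T_k,mT_k)$, $m\ge1$. A vehicle with $2^k\le i<2^{k+1}$ transmits in these slots.

\medskip\noindent\textbf{Step 1:} The digital copy of the leader.
Fix a smooth function $\Psi$, supported in $(0,1)$, with $\int\Psi=1$ and $\int s\Psi(s)\dd s=\int s^2\Psi(s)\dd s=0$. Put $\varrho=(\kappa\delta)^{1/3}$. Vehicle 1 computes
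\begin{equation}\label{filter}
\dd\hat x=-\hat x\,\dd t+\dd Y_1^p+\dd Y_1^v,\qquad \hat z(t)=\int_0^1\Psi(s)\hat x(t-\varrho s)\,\dd s,
\end{equation}
with $\hat x=0$ for $t\le0$. Put $S=2T_0$. For $l\in\mathbb Z$, let $\gamma_l$ be a nearest point of $S^3\mathbb Z$ to
\begin{equation}\label{coef}
\hat z(lS)+2S\hat z'(lS)+\tfrac{11}{6}S^2\hat z''(lS).
\end{equation}
On $[lS,(l+1)S)$, let $\omega(t)$ be the integer $(\gamma_l-3\gamma_{l-1}+3\gamma_{l-2}-\gamma_{l-3})/S^3$, clipped to $\mathcal A=\{-J,\dots,J\}$. Then $\omega=0$ for $t<S$, and vehicle 1 knows $\omega(t)$ at time $t$. The digital copy of the leader is the solution $z$ of $z'''=\omega$ that vanishes for $t\le0$.

\medskip\noindent\textbf{Step 2:} The transmission of symbols by motion.
Fix a smooth function $\psi$, supported in $(0,1)$, with $\int\psi=0$ and $\int(\psi')^2=1$. Then $\psi'$ is orthogonal to affine functions. Put $A=14J+4$. To send a symbol $\chi\in\{1,\dots,Q\}$ in a slot $[t_0,t_0+T_k)$, vehicle $i$ adds the pulse
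\begin{equation}\label{pulse}
s_i(t)=\chi AT_k^3\,\psi\bigl((t-t_0)/T_k\bigr)
\end{equation}
to its reference position. The integer $Q$ is specified in Step 3. Vehicle $i+1$ reads the symbol as the element of $\{1,\dots,Q\}$ nearest to
\begin{equation}\label{stat}
\frac1{AT_k^3}\int_{t_0}^{t_0+T_k}\psi'\bigl((t-t_0)/T_k\bigr)\,\dd Y_{i+1}^v(t).
\end{equation}

\medskip\noindent\textbf{Step 3:} The relay.
We use the following result of \citet{Sch}.

\begin{quote}
\emph{Tree codes.} For every finite input alphabet there are an integer $Q$ and an encoding of input sequences into $\{1,\dots,Q\}$, one symbol per input, such that the $m$th symbol depends only on the first $m$ inputs and the following holds. If two sequences of length $m$ first differ at position $m-\nu+1$, then their encodings differ in at least $\nu/2$ of the last $\nu$ positions.
\end{quote}
The number $Q$ does not depend on the length, so by K\"onig's lemma one encoding serves all lengths.

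Each vehicle of a stage keeps, for that stage, a \emph{register}. This is a finite word over $\mathcal A$, initially empty. A \emph{move} appends a letter, deletes the last letter if there is one, or does nothing. Words are vertices of a tree whose edges are the nontrivial moves. We take a tree code for the $2J+3$ moves. In stage $k$, every vehicle makes one move at each time $mT_k$, $m\ge0$, and the move at time $0$ does nothing. A transmitting vehicle sends the corresponding code symbol in the slot that begins at that time.

Every follower builds a copy of $\omega$. Define
\begin{equation}\label{lat}
\lambda_0=0,\qquad\lambda_{k+1}=\lambda_k+6\cdot2^kT_k,\qquad I_{k,l}=[2lT_k-\lambda_k,\ 2(l+1)T_k-\lambda_k).
\end{equation}
Since $2T_k$ divides $S$ and $\lambda_k$, the function $\omega$ is constant on each $I_{k,l}$. It vanishes before $I_{k,1}$. Stage $k$ follows three rules.
\begin{enumerate}
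\item At time $2lT_k$, $l\ge1$, the head appends its $l$th \emph{letter}, which is the value of its copy of $\omega$ at the left endpoint of $I_{k,l}$. At other times it does nothing.
\item At time $mT_k$, $m\ge1$, each member finds a sequence of $m$ moves whose encoding is nearest, in Hamming distance, to the symbols it has read. This sequence gives an estimate of its predecessor's register. The member moves its own register one edge toward the estimate, or stays if the two are equal.
\item At time $2(l+3\cdot2^k)T_k$, each member \emph{accepts} the $l$th letter of its register, or $0$ if there is none, as the final value of its copy of $\omega$ on $I_{k,l}$. Its copy is zero before $I_{k,1}$.
\end{enumerate}
Ties are broken by a fixed rule. At time $t$, a member of stage $k$ has its copy up to time $t-\lambda_{k+1}$. In particular, the head of the next stage can apply rule 1.

\medskip\noindent\textbf{Step 4:} The control input.
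Define the extrapolator
\begin{equation}\label{Pi}
\Pi_\ell z(t)=\begin{cases}3z(t-\ell)-3z(t-2\ell)+z(t-3\ell),&0\le\ell\le\ell_*,\\ \Pi_{\ell_*}z(t-\ell+\ell_*),&\ell>\ell_*.\end{cases}
\end{equation}
It uses $z$ only up to time $t-\ell$. Vehicle $i$ integrates its copy of $\omega$ three times to obtain $z_i$, and takes the reference
\begin{equation}\label{ref}
x_i^r=\Pi_{\ell_i}z_i+s_i,\qquad \ell_i=30\kappa\,ih_i=30\kappa\max\{(i\delta)^{1/3},i\delta\}.
\end{equation}
This reference is causal. Indeed, doubling $i$ multiplies $ih_i$ by at least $2^{1/3}$, so
\[
\lambda_{k+1}\le\frac{6\kappa\,2^kh_{2^k}}{1-2^{-1/3}}\le\ell_i\qquad(i\ge2^k).
\]
Let $\underline b$ be the known lower bound of the $b_i$. For $2^k\le i<2^{k+1}$, put $\tilde x_i=x_i-x_i^r$ and
\begin{equation}\label{u}
u_i=-\frac1{\underline b}\left(\frac{\tilde x_i}{(\varepsilon T_k)^3}+\frac{2\tilde x_i'}{(\varepsilon T_k)^2}+\frac{2\tilde x_i''}{\varepsilon T_k}\right).
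\end{equation}

The law of vehicle $i$ depends on $i$, $\delta$ and the known bounds. It does not depend on $N$, $\sigma$ or $d$, and it uses only the vehicle's own sensors and clock.

\section{Stability analysis of vehicle platoon system}

The following assumptions define the scenarios. All bounds in them, together with $v^*$ and $\tau_0$, are known and independent of $i$ and $N$. We call them the \emph{model constants}.

\medskip
\noindent\textbf{A1.} The leader input is measurable, $|u_0(t)|\le\overline u_0$ and $|v_0(t)-v^*|\le V$, where $\overline u_0>0$ and $0<V<v^*$.

\noindent\textbf{A2.} The disturbances are measurable and $|w_i(t)|\le\overline w$.

\noindent\textbf{A3.} The parameters $m_i,c_i,\mu_i,\tau_i$ lie in given compact intervals of $(0,\infty)$.
\medskip

The first lemma shows that the error probability of a stage decreases exponentially with its size.

\begin{lemma}
Consider stage $k$ and put $M=2^k$. Number its head $0$ and its members $1,2,\dots$. Suppose that pairs (member, slot) are marked as noisy independently, each with probability at most $\vartheta\le2^{-56}$. Then for every member $j$ and every $l\ge1$ there is an event $\mathcal B_{j,l}$, determined by the marks, with $\PP(\mathcal B_{j,l})\le\vartheta^{M/5}$ and the following property. Outside $\mathcal B_{j,l}$, member $j$ accepts the head's $l$th letter correctly, provided that until then members $1,\dots,j$ have misread symbols only in their noisy slots.
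\end{lemma}

The second lemma deals with the uncertain dynamics, the delay and the saturation.

\begin{lemma}
Suppose that A2--A3 hold, and let $C_r>0$. There are $\varepsilon\in(0,1]$ and $\overline u_*,d_*>0$, depending only on $C_r$ and the model constants, with the following property. Let $\overline u\ge\overline u_*$, $T_k\le1$ and $d\le d_*T_k$. Let $x_i^r$ vanish for $t\le0$, have an absolutely continuous second derivative, and have its first three derivatives bounded by $C_r$ on $[0,\bar t\,]$. Then the controller \eqref{u} gives $|\tilde x_i|\le T_k^3$ and $|\tilde x_i'|\le T_k^2$ on $[0,\bar t\,]$.
\end{lemma}

The lemmas are proved in Appendices A and B. To state the main results, define
\begin{gather}
\theta=d+\sigma^{2/5},\qquad \delta_N=\sigma+\min\{N^2\theta^3,\theta\},\label{thr}\\
n=\min\{N,1/\delta\},\qquad E_N=\sigma^{-2}\min\{\delta^2,\ \delta^{5/3}n^{-7/3}\}.\label{exp}
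\end{gather}

\begin{theorem}
Suppose that A1--A3 hold. There are parameters $J,\ell_*,\varepsilon,\kappa$ and positive constants $\overline u_*,c,C$, all depending only on the model constants, such that the law of Section 3 has the following property. Let
\[
1\le N\le\infty,\qquad \overline u\ge\overline u_*,\qquad C\delta_N\le\delta\le1,\qquad \sup_i|e_i(0)|\le\kappa\delta .
\]
Then, in every scenario and for every $\bar t>0$,
\begin{equation}\label{main}
\PP\Bigl(|e_i(t)|\le\delta\text{ and }0<v_i(t)<2v^*\text{ for all $i$ and all }t\in[0,\bar t\,]\Bigr)\ge1-(1+\bar t\,)\exp(-cE_N).
\end{equation}
\end{theorem}

The proof is in Appendix C. The next theorem, proved in Appendix D, applies to all control laws.

\begin{theorem}
Suppose that A1--A3 hold and $0<\overline u<\infty$. There are positive constants $c,C$, depending only on the model constants and $\overline u$, such that for all $1\le N\le\infty$, $\sigma>0$, $d\ge0$ and $\delta\in(0,1]$:
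\begin{itemize}
\item[(i)] $\mathcal T_N\le C\exp(CE_N)$;
\item[(ii)] if $\delta\le c\,\delta_N$, then $\mathcal T_N\le C$.
\end{itemize}
\end{theorem}

\begin{corollary}
Suppose that A1--A3 hold, $\overline u\ge\overline u_*$ and $\delta\le1$. With positive constants depending only on the model constants and $\overline u$,
\[
\mathcal T_N\le C\quad\text{if }\delta\le c\,\delta_N,\qquad\qquad cE_N\le\ln\mathcal T_N\le CE_N\quad\text{if }\delta\ge C\delta_N .
\]
\end{corollary}

\begin{remark}
Above the threshold, the order of $\sigma^2\ln\mathcal T_N$ is
\[
\begin{cases}\delta^2,&N\le\delta^{-1/7},\\ \delta^{5/3}N^{-7/3},&\delta^{-1/7}\le N\le\delta^{-1},\\ \delta^4,&N\ge\delta^{-1}.\end{cases}
\]
Vehicles beyond the first $1/\delta$ do not change this order. The transition at the threshold is abrupt. For $N=\infty$, $d=0$ and small $\sigma$, raising the margin from $c\sigma^{2/5}$ to $C\sigma^{2/5}$ raises the safe time from a constant to at least $\exp(c\sigma^{-2/5})$.
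\end{remark}

Like the gains of \citet{LLG}, our law depends on the vehicle index. The last theorem, proved in Appendix E, shows that this cannot be avoided.

\begin{theorem}
Suppose that A1--A3 hold, $\overline u<\infty$, $N<\infty$ and $\delta\le1$. Let all followers use the same control law, which may depend on $N$. Then there is a scenario in which, from zero initial errors,
\[
\PP\bigl(t_\delta>C\delta^{1/3}\bigr)\le N^{-1/3}\exp\bigl(C\delta^{5/3}/\sigma^2\bigr),
\]
where $C$ depends only on the model constants and $\overline u$.
\end{theorem}

\begin{remark}
Theorem 1 identifies what is achievable, and its law is not intended for direct implementation. The constants, including $\overline u_*$, are large, and the decoder's memory and computation grow with time. The law relies on exact odometry and a common clock. It tolerates small initial distance errors but does not remove them. Theorems 2 and 3 use only scenarios with fixed, known vehicle parameters and no disturbances, so better observers for the unmodeled dynamics cannot improve these limits.
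\end{remark}

\section{Conclusion}

We have studied constant-spacing platoons of uncertain nonlinear vehicles with noisy measurements of the preceding vehicle, input delay and input saturation. For a sufficient input limit and exact knowledge of each vehicle's own motion, we have determined the critical margin and, above it, the logarithm of the optimal safe time. Both are determined up to constant factors for every platoon length. A law that codes information into the motion gives a guarantee independent of the length, and identical laws cannot do so.

It remains open whether the threshold has a sharp constant and how small the input limit can be. Drifting odometry, unsynchronized clocks and decoders of bounded complexity also require further study.

\appendix

\section{Proof of Lemma 1}

Call a pair $(j,m)$, with $j,m\ge1$, a \emph{site}. It is \emph{bad} if, for some $1\le\nu\le m$, at least $\nu/4$ of the slots $m-\nu+1,\dots,m$ are noisy for member $j$.

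\emph{Decoding is correct at sites that are not bad.} Suppose that the sequence decoded at $(j,m)$ first differs from the true one at position $m-\nu+1$. The two encodings agree before that position and differ in at least $\nu/2$ of the last $\nu$ positions. The decoded encoding is at least as close to the symbols read as the true one. Hence at least $\nu/4$ of the last $\nu$ symbols were misread, and the site is bad.

\emph{Bad sites are rare.} Put $\zeta=4\vartheta^{1/4}$. Then $\zeta\le2^{-12}$ and $\zeta\le\vartheta^{1/5}$. For each fixed finite set $\mathcal S$ of sites, we claim that
\begin{equation}\label{bad}
\PP(\text{all sites of $\mathcal S$ are bad})\le\zeta^{|\mathcal S|}.
\end{equation}
By independence, it suffices to treat a nonempty set of sites of one member. Take the latest site of $\mathcal S$ and a window, of length $\nu_1$, that makes it bad. Take the latest site not yet covered and a window of length $\nu_2$ for it, and continue. The windows are disjoint and are determined by $(\nu_1,\nu_2,\dots)$. Their total length $L$ is at least $|\mathcal S|$, and at least $L/4$ of their slots are noisy. There are $2^{L-1}$ sequences of positive integers with sum $L$. Thus the probability is at most
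\[
\sum_{L\ge|\mathcal S|}2^{L-1}\,2^L\vartheta^{L/4}=\frac12\sum_{L\ge|\mathcal S|}\zeta^L\le\zeta^{|\mathcal S|}.
\]

A \emph{path} of length $s$ from $(j,m)$ is a sequence of $s$ sites that starts at $(j,m)$, in which each site $(j',m')$ is followed by $(j',m'-1)$ or $(j'-1,m'-1)$. Let $\mathcal B_{j,l}$ be the event that some path from $(j,2l+6M)$, of some length $s$, contains at least $M+s/4$ bad sites. There are at most $2^s$ paths of length $s$, each with $2^s$ subsets. By \eqref{bad},
\[
\PP(\mathcal B_{j,l})\le\sum_{s\ge1}4^s\zeta^{M+s/4}\le\zeta^M\le\vartheta^{M/5}.
\]

\emph{The registers make progress.} For a word $R$, let $P(R)$ be the length of its longest common prefix with the head's infinite sequence of letters. Define its height by $H(R)=2P(R)-|R|$, so that $H(R)\le P(R)$. Every word has exactly one neighbor whose height is larger by one, and its other neighbors have height smaller by one. Along a shortest path in the tree, a descent is therefore never followed by an ascent. Consequently, a step from $R$ toward $R'$ leads to a height of at least $\min\{H(R)+1,H(R')\}$.

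Let $H_j(m)$ be the height of register $j$ after the move at time $mT_k$. At a site that is not bad,
\[
H_j(m)\ge\min\{H_j(m-1)+1,\ H_{j-1}(m-1)\}.
\]
At every site, $H_j(m)\ge H_j(m-1)-1$. Put $L_j(m)=m/2-H_j(m)$. Then $L_0(m)\le1/2$ and $L_j(0)=0$. At a bad site, $L_j(m)\le L_j(m-1)+3/2$. At any other site,
\[
L_j(m)\le L_j(m-1)-\tfrac12\qquad\text{or}\qquad L_j(m)\le L_{j-1}(m-1)+\tfrac12 .
\]
Follow these inequalities backward from $(j,2l+6M)$ until one of the two indices is zero. This traces a path of some length $s$, with some number $\beta$ of bad sites. The last alternative is used at most $M$ times. Outside $\mathcal B_{j,l}$ we have $\beta<M+s/4$, and so
\[
L_j(2l+6M)\le\tfrac12-\tfrac s2+2\beta+M<\tfrac12+3M .
\]
Since heights are integers, $H_j(2l+6M)\ge l$. The first $l$ letters of the register are therefore correct when the $l$th is accepted. \qed

\section{Proof of Lemma 2}

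Write $T=T_k$. By \eqref{model}, $\tilde x_i'''=q+b_i\sat(u_i(t-d))$, where $q$ collects the remaining terms of \eqref{model} and $-(x_i^r)'''$. There is a constant $\bar q>0$, depending only on $C_r$ and the model constants, such that $|q|\le\bar q$ whenever $|\tilde x_i'|\le1$ and $|\tilde x_i''|\le1$. Put
\[
X=\Bigl(\frac{\tilde x_i}{(\varepsilon T)^3},\frac{\tilde x_i'}{(\varepsilon T)^2},\frac{\tilde x_i''}{\varepsilon T}\Bigr)^{\!\top},\qquad \mathsf k=(1,2,2)^\top,\qquad\beta=b_i/\underline b\in[1,\bar\beta].
\]
Use the time $s=t/(\varepsilon T)$, and put $d'=d/(\varepsilon T)$. While the input is unsaturated,
\begin{equation}\label{X}
\frac{\dd X}{\dd s}=\mathsf A_\beta X+(0,0,1)^\top\Bigl(q+\beta\,\mathsf k^\top\bigl(X(s)-X(s-d')\bigr)\Bigr),
\end{equation}
with $X=0$ for $s\le0$. The matrix $\mathsf A_\beta$ has characteristic polynomial $\lambda^3+\beta(2\lambda^2+2\lambda+1)$, which is Hurwitz because $4\beta^2>\beta$. By compactness,
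\[
\Gamma=\sup_{1\le\beta\le\bar\beta}\int_0^\infty\|\exp(\mathsf A_\beta s)\|\,\dd s<\infty .
\]

Choose $\bar X=3\Gamma\bar q$, $\varepsilon=1/(1+\bar X)$ and $\overline u_*=3\bar X/\underline b$. Until $|X|$ first reaches $\bar X$, the input is unsaturated and $|\tilde x_i^{(r)}|\le T^{3-r}\le1$ for $r=0,1,2$. During this time $|q|\le\bar q$ and $|\dd X/\dd s|\le(1+3\bar\beta)\bar X+\bar q$. For small enough $d_*$, the delay term in \eqref{X} is then at most $\bar q$ in modulus. Variation of constants gives $|X|\le2\Gamma\bar q<\bar X$. Hence $|X|$ never reaches $\bar X$ for $t\le\bar t$, which proves the lemma. \qed

\section{Proof of Theorem 1}

In Steps 1--3, the letter $C$ denotes constants that depend only on the model constants. In particular, they do not depend on $\kappa\in(0,1]$. Bounds on signals refer to $t\le\bar t$.

\medskip\noindent\emph{Step 1: the digital copy follows the leader.}
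By \eqref{obs} and \eqref{filter}, the error $\eta=\hat x-x_0$ satisfies
\[
\dd\eta=(e_1(0)-\eta)\dd t+\sigma(\dd W_1^p+\dd W_1^v).
\]
Thus $\eta(t)=e_1(0)(1-\mathrm e^{-t})+\mathrm e^{-t}\mathcal M(t)$, where $\mathcal M$ is a continuous Gaussian martingale with variance at most $\sigma^2\mathrm e^{2t}$. Let $\mathcal G_0$ be the event that $|\eta|\le2\kappa\delta=2\varrho^3$ on $[0,\bar t\,]$. The exponential maximal inequality, applied for each unit interval, gives
\begin{equation}\label{G0}
\PP(\mathcal G_0^c)\le2(1+\bar t\,)\exp\bigl(-\kappa^2\delta^2/(15\sigma^2)\bigr).
\end{equation}

By \eqref{leader} and A1, $|x_0''|\le\overline u_0$ and $|x_0'''|\le2\overline u_0/\tau_0$. Split $\hat x=x_0+\eta$ in the formula for $\hat z$. For $x_0$, use Taylor's formula and the moments of $\Psi$. For $\eta$, put the derivatives on the kernel. On $\mathcal G_0$, this gives
\[
|\hat z^{(r)}-x_0^{(r)}|\le C\varrho^{3-r},\qquad r=0,1,2,3 .
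\]

Let $B$ be the cardinal cubic B-spline supported on $[0,4]$, and put $\bar z(t)=\sum_l\gamma_lB(t/S-l)$. We use two standard identities. First, on $(lS,(l+1)S)$,
\[
\bar z'''=(\gamma_l-3\gamma_{l-1}+3\gamma_{l-2}-\gamma_{l-3})/S^3 .
\]
Second, every polynomial $P$ of degree at most two satisfies
\[
\sum_l\bigl(P+2SP'+\tfrac{11}6S^2P''\bigr)(lS)\,B(t/S-l)=P(t).
\]
Take for $P$ the quadratic Taylor polynomial of $\hat z$ at a given time $t$. The four coefficients active at $t$ have $t-4S<lS\le t$. By \eqref{coef}, each differs from the corresponding coefficient of $P$ by at most $CS^3$. Hence $|\bar z^{(r)}-\hat z^{(r)}|\le CS^{3-r}$ for $r\le3$.

In particular, $|\bar z'''|\le C$. We fix $J$ to be a positive integer at least this large. Then no clipping occurs on $\mathcal G_0$, and $z=\bar z$. Since $S\le2\kappa\delta^{1/3}\le2\varrho$, we obtain
\begin{equation}\label{z}
|z^{(r)}-x_0^{(r)}|\le C\varrho^{3-r}\quad(r=0,1,2),\qquad|z'''|\le J\qquad\text{on }\mathcal G_0 .
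\end{equation}

\medskip\noindent\emph{Step 2: correct references are safe.}
Fix $\ell_*\in(0,1]$ with $2J\ell_*^2\le(v^*-V)/2$. Put $y_0=z$ and $y_i=\Pi_{\ell_i}z$, and work on $\mathcal G_0$. For $\ell<\ell_*$,
\[
|\partial_\ell\Pi_\ell z(t)|=3\,|z'(t-\ell)-2z'(t-2\ell)+z'(t-3\ell)|\le3J\ell^2 .
\]
For $\ell>\ell_*$, this derivative is at most $7\sup|z'|\le C$. Thus $|\partial_\ell\Pi_\ell z|\le C\min\{\ell^2,1\}$. The function $\ell(s)=30\kappa\max\{(s\delta)^{1/3},s\delta\}$ satisfies $\min\{\ell(s)^2,1\}\ell'(s)\le C\kappa\delta$ for almost all $s>0$. Integrating over $[i-1,i]$ yields
\begin{equation}\label{gap}
|y_{i-1}-y_i|\le C\kappa\delta\qquad(i\ge1).
\end{equation}
For $\ell\le\ell_*$, the function $z'-(\Pi_\ell z)'$ is a third backward difference of $z'$, so its modulus is at most $2J\ell^2$. Consequently,
\begin{equation}\label{y}
|y_i'|\le V+\tfrac12(v^*-V)+C\varrho^2,\qquad|y_i''|\le C,\qquad|y_i'''|\le7J .
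\end{equation}
The choice of $J$ has fixed $A$ and $Q$. Whatever symbols are sent, $|s_i^{(r)}|\le CT_k^{3-r}$ for $r\le3$. Hence the first three derivatives of $y_i+s_i$ are bounded by a constant $C_r$ independent of $\kappa$. We take $\varepsilon,\overline u_*,d_*$ from Lemma 2 for this $C_r$.

Say that vehicle $i$, with $2^k\le i<2^{k+1}$, is \emph{correct} if the part of its copy of $\omega$ built by time $\bar t$ is right, and $|\tilde x_i|\le T_k^3$ and $|\tilde x_i'|\le T_k^2$ on $[0,\bar t\,]$. Note that $T_k\le\varrho$. If all vehicles are correct, then \eqref{z}--\eqref{y} give
\[
|e_i|\le C\kappa\delta,\qquad|v_i-v^*|\le\tfrac12(v^*+V)+C\kappa^{2/3}.
\]
We now fix $\kappa$ so small that these bounds imply the event in \eqref{main}.

\medskip\noindent\emph{Step 3: an event on which all vehicles are correct.}
Put $\Delta(h)=\min\{N^2h^3,h\}$ for $h>0$. This function is strictly increasing, $\Delta(h_N)=\delta$, and $\Delta(Kh)\le K^3\Delta(h)$ for $K\ge1$. We assume $\delta\ge K^3\delta_N$, where $K$ is a large constant chosen after $\kappa$. Then
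\begin{equation}\label{K}
\delta\ge K\sigma,\qquad h_i\ge h_N\ge K(d+\sigma^{2/5})\quad(i\le N).
\end{equation}
Since $T_k>\kappa h_{2^k}/2$, a large $K$ ensures $d\le d_*T_k$ and $T_k^5\ge8\sigma^2$ whenever $2^k\le N$.

The Brownian part of \eqref{stat} is a centered Gaussian variable with variance $\sigma^2/(A^2T_k^5)$. Mark the slot as noisy for the receiver if this part has modulus at least $1/4$. The marks are independent. Since $A\ge18$, each has probability at most
\[
2\exp\bigl(-A^2T_k^5/(32\sigma^2)\bigr)\le\vartheta_k:=\exp(-5T_k^5/\sigma^2)\le2^{-56}.
\]
Let $\mathcal G$ be the event that $\mathcal G_0$ holds and that no event $\mathcal B_{j,l}$ of Lemma 1 occurs, in any stage, for a letter accepted by time $\bar t$.

We show by induction that all vehicles are correct on $\mathcal G$. Vehicle 1 is correct by Lemma 2. Suppose that vehicles $1,\dots,i$ are correct. In any completed slot of vehicle $i$, the function $\dot x_i-s_i'=y_i'+\tilde x_i'$ differs from an affine function by at most $(7J/2+1)T_k^2$. Since $\psi'$ is orthogonal to affine functions and $\int|\psi'|\le1$, its contribution to \eqref{stat} is at most $(7J/2+1)/A=1/4$ in modulus. The pulse contributes exactly $\chi$. Hence vehicle $i+1$ misreads symbols only in noisy slots, and the same holds for the earlier receivers. By Lemma 1, vehicle $i+1$ accepts the letters of its head correctly. The head is correct, so the copy of vehicle $i+1$ is right. Lemma 2 completes the induction.

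\medskip\noindent\emph{Step 4: the probability of this event.}
Put $\alpha=\kappa^5/64$ and
\[
G_k=2^kh_{2^k}^5/\sigma^2=\sigma^{-2}\max\{\delta^{5/3}2^{-7k/3},\ 2^k\delta^5\}.
\]
In stage $k$, Lemma 1 gives $\PP(\mathcal B_{j,l})\le\exp(-2^kT_k^5/\sigma^2)\le\exp(-2\alpha G_k)$. The number of acceptances in this stage by time $\bar t$ is at most $2^k\bar t/(2T_k)\le2^k\bar t/(\kappa\delta)$.

The function $s\mapsto\max\{\delta^{5/3}s^{-7/3},s\delta^5\}$ decreases up to $s=1/\delta$ and then increases. Therefore $G_k\ge E_N$ for $2^k\le N$. By \eqref{K}, we also have
\[
G_k\ge K^22^k,\qquad G_k\ge K^2\delta^{-1/3}2^{-7k/3}.
\]
The first bound for $2^k\ge\delta^{-1/10}$, and the second otherwise, give $G_k\ge K^2\delta^{-1/10}$. Thus $G_k\ge K^2(2^k+\delta^{-1/10})/2$, and
\[
\PP(\mathcal G_0\setminus\mathcal G)\le\bar t\exp(-\alpha E_N)\sum_{k\ge0}\frac{2^k}{\kappa\delta}\exp\Bigl(-\frac{\alpha K^2}2\bigl(2^k+\delta^{-1/10}\bigr)\Bigr).
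\]
For large $K$, the sum is at most one for all $\delta\le1$. Together with \eqref{G0}, this gives $\PP(\mathcal G^c)\le3(1+\bar t\,)\exp(-\alpha E_N)$. Finally, $\delta^{5/3}n^{-7/3}=nh_N^5$, so \eqref{K} implies $E_N\ge K^2$. Increasing $K$ once more gives \eqref{main} with $c=\alpha/2$. \qed

\section{Proofs of Theorem 2 and Corollary 1}

Fix a control law and any admissible vehicle parameters. Take $w_i=0$ and $e_i(0)=0$. Constants may now depend on $\overline u$.

\medskip\noindent\emph{Step 1: random maneuvers.}
Fix a smooth function $\varphi$ with $\varphi=0$ on $(-\infty,0]$ and $\varphi=1$ on $[1,\infty)$. The leader trajectory $f(t)=r\varphi(t/D)$ is produced by $u_0=f''+\tau_0f'''$. Hence there is $C_0$ such that $\pm f$ satisfy A1 whenever
\begin{equation}\label{man}
0<r\le3,\qquad D\ge C_0r^{1/3}.
\end{equation}
Divide time into epochs of length $D$. In each epoch, let the leader perform the maneuver $+f$ or $-f$, with independent fair signs. Every sequence of signs gives a scenario.

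Take $r=2k\delta$, where $k\le N$ is a positive integer. Condition on all signs and noise before an epoch $[t_0,t_0+D]$. Suppose that the two continuations, marked $+$ and $-$, can always be coupled so that
\begin{equation}\label{agree}
\PP\bigl(x_k^+(t_0+D)=x_k^-(t_0+D)\bigr)\ge\pi_0 .
\end{equation}
The two leaders end $4k\delta$ apart. On the event in \eqref{agree}, at least one continuation therefore has $|e_1+\dots+e_k|\ge2k\delta$ and violates the margin. Each epoch thus ends with a violation with conditional probability at least $\pi_0/2$. Averaged over the signs, $\EE\,t_\delta\le2D/\pi_0$. Some deterministic sequence of signs satisfies the same bound. If $\pi_0$ does not depend on the law, it follows that
\begin{equation}\label{life}
\mathcal T_N\le2D/\pi_0 .
\end{equation}

\medskip\noindent\emph{Step 2: coupling one sensor.}
On a fixed interval, consider observations $\dd Y^\pm=\xi^\pm\dd t+\sigma\,\dd W^\pm$ with deterministic drifts, and put $\mathcal I=\sigma^{-2}\int|\xi^+-\xi^-|^2$. If $\mathcal I>0$, split each observation into its component along $\xi^+-\xi^-$ and an independent remainder. The remainders have the same law. After normalization, the components are unit-variance Gaussian variables whose means differ by $\sqrt{\mathcal I}$. By the Cauchy--Schwarz inequality, their densities $\phi^\pm$ satisfy
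\[
\int\min\{\phi^+,\phi^-\}\ge\frac12\Bigl(\int\sqrt{\phi^+\phi^-}\Bigr)^2=\frac12\exp(-\mathcal I/4).
\]
Given a Bernoulli variable with mean at most $\frac12\exp(-\mathcal I/4)$, we can therefore couple the observations so that their increments coincide on the whole interval whenever this variable equals one. This is trivially possible also when $\mathcal I=0$. The construction is measurable in the drifts.

Put $C_1=2^{1/3}C_0$. Apply this coupling to the first follower over a whole epoch, with $k=1$ and $D=C_1$. Then $\mathcal I\le C\delta^2/\sigma^2$, and \eqref{life} gives
\begin{equation}\label{one}
\mathcal T_N\le C\exp(C\delta^2/\sigma^2).
\end{equation}

\medskip\noindent\emph{Step 3: coupling the string.}
Now take $k=\lfloor n\rfloor\ge n/2$ and $D=C_1(n\delta)^{1/3}=C_1nh_N$. Then \eqref{man} holds, $D\le C_1$, and $D/k\le2C_1h_N\le2C_1$.

Suppose that two trajectories of one follower agree up to a time $s$. By \eqref{force} and the saturation, $|F^+-F^-|\le2b_i\overline u\,(t-s)$ for $t\ge s$. Since $v\mapsto v|v|$ is increasing, $|v^+-v^-|$ grows at rate at most $|F^+-F^-|$. Hence
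\begin{equation}\label{sep}
|\dot x^+-\dot x^-|\le C(t-s)^2,\qquad|x^+-x^-|\le C(t-s)^3 .
\end{equation}
The two leaders satisfy the same bounds with $s=t_0$. For $\ell\le16C_1$, the next sensor on $[s,s+\ell]$ therefore has $\mathcal I/4\le C_2\ell^5/\sigma^2$, with a constant $C_2$.

Let $\beta_1,\dots,\beta_k$ be independent Bernoulli variables with mean $\rho=\frac12\exp(-C_2\ell^5/\sigma^2)$. Define
\[
t_i=t_{i-1}+d+\ell\beta_i,\qquad i=1,\dots,k .
\]
We construct the two continuations one vehicle at a time, so that $x_i^+=x_i^-$ up to time $t_i$. This holds for $i=0$. Suppose that the complete trajectories of vehicles $0,\dots,i-1$ have been constructed, and condition on this construction. The drifts of $Y_i^\pm$ are then fixed, and they agree up to $t_{i-1}$. Use common noise on $[t_0,t_{i-1}]$, the coupling of Step 2 with $\beta_i$ on $[t_{i-1},t_{i-1}+\ell]$, and fresh noise afterward. The observations, and hence the inputs, agree up to $t_{i-1}+\ell\beta_i$. The states then agree up to $t_i$.

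In each continuation, the increments of $W_i$ after $t_0$ form a Brownian motion conditionally on the earlier construction. Both continuations therefore have the required law. We conclude that \eqref{agree} holds with
\begin{equation}\label{pi}
\pi_0=\PP\Bigl(kd+\ell\sum_{i=1}^k\beta_i\ge D\Bigr).
\end{equation}

\medskip\noindent\emph{Step 4: choice of $\ell$.}
Let $K\ge\max\{1,4C_1\}$ satisfy $C_2(32C_1/K)^5\le\ln2$.

First suppose that $h_N\le\theta/K$. If $d\ge\theta/2$, then $kd\ge Knh_N/4\ge D$, so $\pi_0=1$. Otherwise $\sigma^{2/5}\ge Kh_N/2$. Take $\ell=8D/k\le16C_1h_N$, so that $\rho\ge1/4$. The sum $\sum\beta_i$ is at most $k$ and has mean at least $k/4$. It is therefore at least $k/8$ with probability at least $1/8$, and $\pi_0\ge1/8$. By \eqref{life},
\begin{equation}\label{below}
\mathcal T_N\le16C_1\qquad\text{if }h_N\le\theta/K .
\end{equation}

Next suppose that $h_N>\theta/K$, so that $1\le K^5h_N^5/\sigma^2$. Take $\ell=D/k$. Then $\pi_0\ge\rho^k\ge\exp(-Cnh_N^5/\sigma^2)$. Together with \eqref{below}, this shows in all cases that
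\[
\mathcal T_N\le C\exp(Cnh_N^5/\sigma^2)=C\exp(C\delta^{5/3}n^{-7/3}/\sigma^2).
\]
Combining this bound with \eqref{one} proves (i).

For (ii), let $\delta\le\delta_N/(2K^3)$. Then either $\delta\le\sigma$, or $\delta\le K^{-3}\Delta(\theta)\le\Delta(\theta/K)$, with $\Delta$ as in Appendix C. In the first case \eqref{one} applies. In the second, $h_N\le\theta/K$ and \eqref{below} applies. \qed

\medskip\noindent\textbf{Proof of Corollary 1.}
The first assertion is Theorem 2(ii). For the second, recall from Appendix C that $\delta\ge K^3\delta_N$ implies $E_N\ge K^2$ for any $K\ge1$. We may therefore assume that $E_N$ exceeds any fixed constant. Theorem 2(i) then gives $\ln\mathcal T_N\le CE_N$. Taking $1+\bar t=\frac12\exp(cE_N)$ in \eqref{main} gives $\mathcal T_N\ge\bar t/2\ge\exp(cE_N/2)$. \qed

\section{Proof of Theorem 3}

Take identical vehicles with $w_i=0$ and $e_i(0)=0$. Use the maneuvers $\pm f$ of Appendix D with $r=3\delta$ and $D=C_0(3\delta)^{1/3}$. Since the laws are identical, there is one measurable function $\mathcal X$ such that $x_i(D)=\mathcal X(Y_i|_{[0,D]})$ for all $i\ge1$. Let $s$ be the smaller of the two probabilities $\PP(t_\delta>D)$ under $+f$ and $-f$. We may assume $s>0$.

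Let $\mathsf P_\pm$ be the law of $Y_1|_{[0,D]}$ under $\pm f$, and put $\mathcal U_\pm=\{\pm\mathcal X\ge2\delta\}$. If the margin is kept, the first follower ends within $\delta$ of $\pm3\delta$. Hence $\mathsf P_\pm(\mathcal U_\pm)\ge s$.

Now let the leader perform $+f$. Condition on $W_1,\dots,W_{i-1}$, and let $\mathsf P$ be the conditional law of $Y_i|_{[0,D]}$. By \eqref{force}, $|F_j(t)-F_j(0)|\le Ct$ for every follower $j$. As in \eqref{sep}, every vehicle therefore satisfies $|\dot x_j|\le Ct^2$ and $|x_j|\le Ct^3$ on $[0,D]$, and so does $f$. Thus $\mathsf P_\pm$ differs from $\mathsf P$ by a deterministic drift with $\mathcal I\le\mathcal I_0:=C\delta^{5/3}/\sigma^2$. By the Cameron--Martin formula, $\dd\mathsf P_\pm/\dd\mathsf P$ has second moment $\exp(\mathcal I)$ under $\mathsf P$. The Cauchy--Schwarz inequality gives
\[
\mathsf P(\mathcal U_\pm)\ge\pi_1:=s^2\exp(-\mathcal I_0).
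\]
If $x_{i-1}(D)\le0$, the event $\mathcal U_+$ forces $|e_i(D)|\ge2\delta$. Otherwise $\mathcal U_-$ does. Each follower therefore violates the margin at time $D$ with conditional probability at least $\pi_1$, whatever the vehicles ahead have done. It follows that
\[
s\le(1-\pi_1)^N\le\frac1{N\pi_1},
\]
and so $s^3\le\exp(\mathcal I_0)/N$. \qed

\begin{thebibliography}{99}
\bibitem[van den Berg and Maes(1994)]{BM} van den Berg, J., \& Maes, C. (1994). Disagreement percolation in the study of Markov fields. \emph{Annals of Probability}, 22(2), 749--763.

\bibitem[Besselink and Johansson(2017)]{BJ} Besselink, B., \& Johansson, K. H. (2017). String stability and a delay-based spacing policy for vehicle platoons subject to disturbances. arXiv:1702.01031.

\bibitem[Domanovitz et al.(2023)]{DKPK} Domanovitz, E., Khina, A., Philosof, T., \& Kochman, Y. (2023). Information velocity of cascaded Gaussian channels with feedback. arXiv:2311.14223.

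\bibitem[Farnam and Sarlette(2018)]{FS} Farnam, A., \& Sarlette, A. (2018). Towards a comprehensive impossibility result for string stability. arXiv:1804.04858.

\bibitem[Grover and Sahai(2010)]{GS} Grover, P., \& Sahai, A. (2010). Implicit and explicit communication in decentralized control. arXiv:1010.4854.

\bibitem[Liu et al.(2022)]{LLG} Liu, A., Li, T., \& Gu, Y. (2022). Event-triggered extended state observer based distributed control of nonlinear vehicle platoons. arXiv preprint, September 2022.

\bibitem[Middleton and Braslavsky(2010)]{MB} Middleton, R. H., \& Braslavsky, J. H. (2010). String instability in classes of linear time invariant formation control with limited communication range. \emph{IEEE Transactions on Automatic Control}, 55(7), 1519--1530.

\bibitem[Pates(2024)]{Pates} Pates, R. (2024). Exploiting heterogeneity in the decentralised control of platoons. arXiv:2406.07271.

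\bibitem[Rajagopalan and Schulman(1994)]{RS} Rajagopalan, S., \& Schulman, L. J. (1994). A coding theorem for distributed computation. In \emph{Proceedings of the 26th ACM Symposium on Theory of Computing}, 790--799.

\bibitem[Sahai and Mitter(2006)]{SM} Sahai, A., \& Mitter, S. (2006). The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I. \emph{IEEE Transactions on Information Theory}, 52(8), 3369--3395.

\bibitem[Schulman(1996)]{Sch} Schulman, L. J. (1996). Coding for interactive communication. \emph{IEEE Transactions on Information Theory}, 42(6), 1745--1756.

\bibitem[Seiler et al.(2004)]{SPH} Seiler, P., Pant, A., \& Hedrick, K. (2004). Disturbance propagation in vehicle strings. \emph{IEEE Transactions on Automatic Control}, 49(10), 1835--1842.

\bibitem[Tegling and Sandberg(2018)]{TS} Tegling, E., \& Sandberg, H. (2018). Noise-induced limitations to the scalability of distributed integral control. arXiv:1802.03187.

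\bibitem[Trakas et al.(2026)]{TBB} Trakas, P. S., Bechlioulis, C. P., \& Berger, T. (2026). Safe platooning under input constraints with link-wise velocity string stability. arXiv:2610.39964.

\bibitem[Verginis et al.(2017)]{VBDK} Verginis, C. K., Bechlioulis, C. P., Dimarogonas, D. V., \& Kyriakopoulos, K. J. (2017). Robust distributed control protocols for large vehicular platoons with prescribed transient and steady state performance. arXiv:1701.06438.

\bibitem[Wijnbergen et al.(2025)]{WHL} Wijnbergen, P., de Haan, R., \& Lefeber, E. (2025). Analysis and experimental validation of decentralized controllers for delayed spacing policies in vehicle-platooning. arXiv:2508.14587.

\bibitem[Witsenhausen(1968)]{Wit} Witsenhausen, H. S. (1968). A counterexample in stochastic optimum control. \emph{SIAM Journal on Control}, 6(1), 131--147.

\bibitem[Zhao et al.(2014)]{ZMG} Zhao, Y., Minero, P., \& Gupta, V. (2014). On disturbance propagation in leader--follower systems with limited leader information. \emph{Automatica}, 50(2), 591--598.
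\end{thebibliography}

\end{document}
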